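# Finite Reductions for Regression under Sign Constraints of Higher Order

Claude

*Autonomous unpublished manuscript*

**Abstract—** Sidiropoulos and Bro reduced least absolute error regression to a finite problem whenever the closed constraint set is determined by the signs of first differences. We extend the reduction to signs of $k$th differences, for each fixed $k$ and each $\ell_p$ criterion with $1\le p<\infty$. Its size is measured by the width of a trellis that serves all such constraints at a given error scale. For $k\ge2$, an exact trellis needs worst-case width exponential in the sample size $N$. If an error $\varepsilon\in(0,1]$ is allowed, width polynomial in $\log N$ and $1/\varepsilon$ suffices for $k=2$, whereas for $k\ge3$ and fixed $\varepsilon$ the worst-case width is $N^{\Theta(k)}$. It follows that finite-state constraints of order two admit $(1+\varepsilon)$-approximate regression in a near-linear number of arithmetic operations. This covers penalized continuous piecewise linear regression with knots at sample positions. Exact least absolute error regression is NP-hard for a fixed finite-state constraint of each order $k\ge2$.

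**Index Terms—** Approximation schemes, dynamic programming, free-knot splines, piecewise convex regression, sign skeleton.

## I. INTRODUCTION

Given $y\in\mathbb R^N$, a closed set $\Phi\subset\mathbb R^N$, and $1\le p<\infty$, consider the regression problem

$$\text{minimize: } \|y-x\|_p^p\qquad\text{subject to: } x\in\Phi .$$

The cases $p=1$ and $p=2$ are least absolute error (LAE) and least squares (LS) regression.

Write $\Delta x(n)=x(n+1)-x(n)$. For $N>k$, the *sign skeleton of order $k$* of $x$ is the word

$$s_x(n)=\operatorname{sign}\Delta^kx(n),\qquad n=1,\dots,N-k .$$

*Definition 1:* The set $\Phi$ is *skeletonizable of order $k$* if membership of $x$ in $\Phi$ depends only on this word.

Order one is the setting of Sidiropoulos and Bro [1], who built on Restrepo and Bovik [2]. Their quantization theorem [1, Corollary 1] says that some LAE solution takes all its values among the data. The regression thereby becomes a finite problem, to which dynamic programming (DP) can be applied. A related quantization for total variation appears in [3], and DP for graph-constrained first differences is developed in [4].

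First differences do not express convexity, inflection, or changes of slope. These need higher differences, and the fitted pieces are then coupled by continuity. We show how far the finite reduction extends to this setting.

| Order | Width of an exact reduction | Width at fixed accuracy |
|---|---|---|
| $k=1$ (from [1]) | polynomial | at most polynomial |
| $k=2$ | exponential | polylogarithmic |
| $k\ge3$ | exponential | $N^{\Theta(k)}$ |

Throughout, $k$ and $p$ are fixed and $\Lambda=\log_2(2N)$. Constants, including those in $O(\cdot)$ and $\lesssim$, may depend on $k$ and $p$. Operations are counted in unit-cost real arithmetic, including powers and integer parts.

### A. Organization

Section II states the reduction theorem and derives the algorithms. Section III treats order two, and Section IV treats higher orders. Section V rules out small exact reductions. Section VI concludes.

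## II. A REDUCTION RESULT FOR SKELETONIZABLE REGRESSIONS OF HIGHER ORDER

For $s\in\{-1,0,1\}^{N-k}$, put

$$K_s=\{x: s_x(n)\in\{0,s(n)\}\text{ for all }n\},\qquad D(s)=\min_{x\in K_s}\|y-x\|_p^p .$$

The cone $K_s$ is the closure of the set of sequences with skeleton $s$. Every closed skeletonizable set is therefore a union of such cones, and its optimal cost is a minimum of values $D(s)$.

A *trellis* is a directed graph with layers $0,\dots,N$. The edges of stage $n$ run from layer $n-1$ to layer $n$ and have nonnegative weights. In $N-k$ consecutive stages, the edges also carry labels from $\{-1,0,1\}$. Each path through all the layers thus spells a word. Let $w(s)$ be the least weight of a path spelling $s$, or $\infty$ if there is none. The *width* is the size of the largest layer.

*Definition 2:* An *$\varepsilon$-trellis* for $y$ satisfies $w(s)\ge D(s)$ for every $s$, and $w(s)\le D(s)+\varepsilon$ whenever $D(s)\le1$. Let $W(N,\varepsilon)$ be the least width that suffices for every $y\in\mathbb R^N$.

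The threshold $1$ only fixes a scale, which Corollary 1 below finds automatically. For $k=1$, the nodes can be the candidate values of $x(n)$. The quantization theorem of [1] then gives $W(N,0)\le N$ for $p=1$, and [1, Lemma 1] gives $W(N,0)\le N(N+1)/2$ for $p>1$.

**Theorem 1:** Let $1\le p<\infty$ and $0<\varepsilon\le1$.

(a) If $k=2$, then $W(N,\varepsilon)\lesssim\varepsilon^{-6}\Lambda^{36}$.

(b) If $k\ge3$ and $N\ge N_0(k,p)$, then
$$N^{k/(20(p+2))}\le W(N,\varepsilon)\lesssim N^{4k+3}\varepsilon^{-k-1}.$$

(c) If $k\ge2$ and $N\ge N_0(k,p)$, then $W(N,0)\ge2^{cN}$, where $c=c(k,p)>0$.

The upper bounds are constructive. The trellis can be built in $N$ times a polynomial in the stated width bound operations. Within the same bound, any path spelling $s$ yields a sequence $z\in K_s$ whose cost is at most the weight of the path.

The proof occupies Sections III–V. In both constructions we add, to every edge labeled $0$, parallel copies labeled $\pm1$. To bound $w(s)$ from above, it then suffices to find a path spelling $s$ with some letters replaced by $0$.

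**Corollary 1:** Let a nondeterministic, possibly time-varying automaton read words of length $N-k$. Suppose it has at most $\mu$ transitions per stage, nonnegative penalties on transitions, and at least one accepting run. Consider minimizing $\|y-x\|_p^p$ plus the penalty of an accepting run, subject to $x\in K_s$ for the word $s$ of that run. For $0<\varepsilon\le1$, a feasible solution within a factor $1+\varepsilon$ of the optimum can be found in

- $\mu N(\Lambda/\varepsilon)^{O(1)}$ operations if $k=2$;
- $\mu(N/\varepsilon)^{O(k)}$ operations if $k\ge3$.

*Proof:* Let $\nu(s)$ be the sum over $n$ of the $p$th power of the distance from $\Delta^ky(n)$ to the set of values allowed by $s(n)$. On $\ell_p$, the operator $\Delta^k$ has norm at most $2^k$, and $k$-fold cumulative summation has norm at most $N^k$. Hence

$$2^{-kp}\nu(s)\le D(s)\le N^{kp}\nu(s).$$

One shortest path computation minimizes $\nu(s)$ plus the penalty. If the minimum is zero, return $y$. Otherwise we obtain $O(\Lambda)$ candidates for a number $\Omega$ with $\mathrm{OPT}\le\Omega\le2\,\mathrm{OPT}$.

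For each candidate, divide $y$ by $\Omega^{1/p}$ and the penalties by $\Omega$. Find a shortest accepting path in the product of the automaton with an $(\varepsilon/2)$-trellis, recover $z$, and undo the scaling. Every result is feasible. For the correct candidate, its objective value is at most $\mathrm{OPT}+\varepsilon\Omega/2$. Return the best result. ∎

The lower bounds use the fooling set argument of communication complexity [15].

*Lemma 1:* Let $\mathcal F$ be a set of words with $D(s)\le1$, and fix a cut position. Suppose that for any distinct $s,s'\in\mathcal F$, exchanging their parts after the cut gives two words whose costs sum to more than $D(s)+D(s')+2\varepsilon$. Then every $\varepsilon$-trellis has width at least $|\mathcal F|$.

*Proof:* Choose a lightest path for each word. If two of these paths met at the cut, exchanging their tails would preserve their total weight. This contradicts Definition 2. ∎

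## III. SECOND-ORDER REGRESSION IN $\mathbb R^N$

### A. Background

For $k=2$, call $t\in\{2,\dots,N-1\}$ a *knot* of $x$ if

$$u(t)=x(t-1)-2x(t)+x(t+1)\ne0 .$$

Corollary 1 covers continuous piecewise linear regression with a penalty per knot ($\mu=3$), with at most $K$ knots ($\mu=O(K)$), or with knots at least $M$ apart ($\mu=O(M)$). It also covers regression with at most $P$ changes between convexity and concavity ($\mu=O(P)$). The last two are second-order counterparts of the runlength constrained and oligomodal problems of [1].

### B. Previous Approaches

- Smoothing by restricting the signs of higher differences was studied by Cullinan and Powell [5]. Demetriou [6] treats convex-concave LS fitting.
- The methods of [7] and [8] compute exact continuous piecewise linear LS fits by DP over piecewise quadratic functions. We know of no polynomial worst-case bound for them.
- The method of [9] restricts knot values to a given set of size $m$ and takes $O(m^2N^2)$ time.
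- Aronov *et al.* [10] give polynomial-time approximation schemes for polylines with a prescribed number of joints.
- The fast methods of [11] and [12] fit pieces that need not meet, so their costs separate.

We know of no earlier reduction for arbitrary second-order sign constraints, and no earlier near-linear $(1+\varepsilon)$-approximation for the continuous problem.

*Remark 1:* Short lists of candidate values for the samples cannot give Theorem 1(a). Take $y(n)=|n-N/2|$ and allow one convex knot, at a prescribed $t$ with $|t-N/2|\le cN$. The optimal cost is at most $c^pN^{p+1}$, while every line costs $\gtrsim N^{p+1}$. For small $c$, any fit within a factor $2$ must bend at $t$, so its values at $1,2,N-1,N$ determine $t$. Lists that serve every $t$ therefore need $\gtrsim N^{1/4}$ entries at some sample.

Our states will describe lines that only nearly meet. The gaps are closed afterward, which requires knots strong enough to keep their signs.

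### C. Removing Weak Knots

Fix $x$ with $\|x-y\|_p\le1$. For an interval $J$ of $|J|$ samples, define

$$\omega(n)=\sum_{j=1}^N\frac{|x(j)-y(j)|^p+1/N}{1+|n-j|},\qquad \sigma(J)=\Big(\frac1{|J|}\sum_{n\in J}\omega(n)\Big)^{1/p}.$$

These quantities stay fixed when $x$ is modified below. They satisfy

$$|x(n)-y(n)|^p+1/N\le\omega(n)\le2,\qquad \sum_n\omega(n)\lesssim\Lambda, \tag{1}$$

$$\sigma(J)\lesssim\Lambda\,\omega(n)^{1/p}\quad\text{if }\operatorname{dist}(n,J)\le7|J|. \tag{2}$$

To see (2), fix $j$. The average of $1/(1+|i-j|)$ over $i\in J$ is $\lesssim\Lambda/(|J|+\operatorname{dist}(j,J))$, which is $\lesssim\Lambda/(1+|n-j|)$.

The *nodes* of a sequence are its knots together with $1$ and $N$. Consecutive nodes bound its *pieces*, which are closed intervals. The *hat* centered at a node equals $1$ there, vanishes at the other nodes, and is linear on each piece. Its *span* is the union of the one or two pieces adjacent to its center. Write $S(H)$ for the length of the span of $H$.

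A knot $t$ lies in the spans of exactly three hats. If the pieces adjacent to $t$ have lengths $\ell^-$ and $\ell^+$, the second differences of these hats at $t$ are

$$1/\ell^-,\qquad -(1/\ell^-+1/\ell^+),\qquad 1/\ell^+ . \tag{3}$$

The *margin* of a hat $H$ is the least $|\gamma|$ for which adding $\gamma H$ cancels a knot, or $\infty$ if there are no knots. Adding this least multiple creates no knot and reverses no sign.

Knot removal is a standard tool for splines [13]. The following version preserves signs and controls the accumulated error at every sample.

*Lemma 2:* For every $\delta>0$ there is $x'\in K_{s_x}$ such that each hat of $x'$, with span $J$, has margin greater than $\delta\sigma(J)$, and

$$|x'(n)-x(n)|\lesssim\delta\Lambda^3\omega(n)^{1/p}\quad\text{for all }n .$$

*Proof:* Suppose the current sequence has a hat with span $J_0$ and margin at most $\delta\sigma(J_0)$. For a knot $t$, let $S(t)$ be the least span length among its three hats. For a hat $H$, designate a knot $t$ that attains its margin. Call $H$ *acceptable* if $S(H)\le4\Lambda S(t)$.

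If $H$ is not acceptable, we replace it by another hat at $t$, with at most half the span length and at most $1+1/\Lambda$ times the margin. There are two cases.

- If $\ell^-+\ell^+\le S(H)/2$, take the hat centered at $t$. Its coefficient in (3) is the largest in absolute value, so the margin does not increase.
- Otherwise the shortest hat at $t$ is a side hat, say the left one. Then $\ell^-\le S(t)<S(H)/(4\Lambda)$ and $\ell^+>S(H)/4$. Hence $1/\ell^-+1/\ell^+\le(1+1/\Lambda)/\ell^-$, and this side hat qualifies.

After at most $\Lambda$ replacements we reach an acceptable hat with margin at most $3\delta\sigma(J_0)$. Successive spans intersect and their lengths at least halve, so its span lies within distance $|J_0|$ of $J_0$. Use this hat to cancel its designated knot. By (2), this move changes sample $n$ by $O(\delta\Lambda\omega(n)^{1/p})$.

Repeat as long as possible. Each move removes a knot, so the process ends with the required margins. It remains to show that only $O(\Lambda^2)$ moves change a given sample $n$.

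Fix a power of two $L$. Consider the moves that change sample $n$ and whose designated knot has $L\le S(t)<2L$ at the time of the move. These knots are distinct and lie within $8\Lambda L$ of $n$.

No three of them lie in an interval of length less than $L$. Otherwise, just before the first of the three is removed, all three are knots. That first knot then belongs to three consecutive knots inside the interval, which gives $S(t)<L$.

There are thus $O(\Lambda)$ such moves for each of $O(\Lambda)$ values of $L$. ∎

From now on, $\delta=c_0\varepsilon/\Lambda^4$ with a small constant $c_0$. By (1),

$$\|x'-x\|_p\lesssim c_0\varepsilon,\qquad |x'(n)-y(n)|\le2\omega(n)^{1/p}. \tag{4}$$

### D. Certificates

A *dyadic segment* is an interval $G=[1+iL,\,1+(i+1)L]\subset[1,N]$, where $i$ is an integer and $L\ge1$ is a power of two. Let $G^*$ be the real interval of points within $10L$ of $G$. Let $R_G$ be the LS line fitted to $y$ on $G$. For every line $X$,

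$$\max_{G^*}|X-R_G|\lesssim\frac1{|G|}\sum_{n\in G}|X(n)-y(n)| . \tag{5}$$

Indeed, $X-R_G$ is the LS line of $X-y$. Its value at the midpoint of $G$ is bounded by the average on the right, and its slope by $O(1/L)$ times that average.

Put $\kappa=C_1\Lambda$ and $\theta=\delta/(72\kappa)$. A *descriptor* is a triple $(G,\tau,P)$ in which

- $G$ is a dyadic segment;
- $\tau$ is an integer power of two in $[\theta/(2N),\,2\theta]$;
- $P$ is a line such that, at both endpoints of $G^*$, the value of $P-R_G$ is an integer multiple of $\tau$ of absolute value at most $C_2\tau/\theta$.

The constants $C_1,C_2\ge1$ are chosen in Lemma 4. For a given $n$, the number of descriptors with $n\in G^*$ is

$$O(\Lambda^2\theta^{-2})=O(\varepsilon^{-2}\Lambda^{12}). \tag{6}$$

Consider nodes $1=t_0<\dots<t_m=N$, a sign $\pm1$ at each interior node, and a descriptor $(G_i,\tau_i,P_i)$ for each piece $I_i=[t_{i-1},t_i]$. Write $\ell_i$ and $L_i$ for the lengths of $I_i$ and $G_i$.

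At an interior node, the adjacent piece with the larger $L_i$ is *major* and the other is *minor*. Ties go to the left piece. At $1$ and $N$, the only adjacent piece is major. Let $v(t)$ be the value at a node $t$ of the line $P_i$ of its major piece.

These data form a *certificate* if they pass three tests.

- **T1.** $G_i\subset I_i$, and both endpoints of $I_i$ are within $3L_i$ of $G_i$.
- **T2.** $|v(t)-P_i(t)|\le\kappa\tau_i$ at both endpoints $t$ of $I_i$.
- **T3.** If an interior node $t$ has sign $e$ and major piece $I_a$, and $t'$ is the other endpoint of its minor piece, then $e\,(v(t')-P_a(t'))\ge7\kappa\tau_a$.

By T1, if $I_a$ is major and $I_b$ is minor at a node, then

$$\ell_b\le7L_a\le7\ell_a,\qquad I_b\subset G_a^* . \tag{7}$$

The word of a certificate has the given signs at the interior nodes and zeros elsewhere. Its weight is

$$\sum_n\big(|P_i(n)-y(n)|+\kappa\tau_i\big)^p,$$

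where $I_i$ is the leftmost piece containing $n$.

*Lemma 3:* For a certificate with word $s$, the linear interpolant $z$ of the values $v(t)$ lies in $K_s$. Its cost is at most the weight of the certificate.

*Proof:* By T2, $|z-P_i|\le\kappa\tau_i$ on $I_i$, which bounds the cost.

Take $t,t',e,I_a$ as in T3. Let $I_b$ be the minor piece and $t''$ the other endpoint of $I_a$. Since $z-P_a$ vanishes at $t$, the second difference of $z$ at $t$ is

$$\frac{v(t')-P_a(t')}{\ell_b}+\frac{v(t'')-P_a(t'')}{\ell_a}.$$

By T3 and T2, $e$ times this number is at least $7\kappa\tau_a/\ell_b-\kappa\tau_a/\ell_a$. This is nonnegative by (7). ∎

*Lemma 4:* If $D(s)\le1$, there is a certificate of weight at most $D(s)+\varepsilon$ whose word is $s$ with some letters replaced by $0$.

*Proof:* Apply Lemma 2 to a minimizer $x\in K_s$, and use the nodes and signs of $x'$. Let $G_i$ be a longest dyadic segment in $I_i$. Then $\ell_i<4L_i$, so T1 holds.

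Let $\tau_i$ be the power of two in $(\theta\sigma(I_i)/2,\,\theta\sigma(I_i)]$. It lies in the permitted range by (1). Let $X_i$ be the line that agrees with $x'$ on $I_i$. By (4), (5), and Hölder's inequality,

$$|X_i-R_{G_i}|\lesssim\sigma(I_i)<2\tau_i/\theta\quad\text{on }G_i^* .$$

For large $C_2$, there is therefore a permitted line $P_i$ with $|P_i-X_i|\le\tau_i$ on $G_i^*$.

*Test T2.* This is trivial for the major piece $I_a$ at a node $t$. For the minor piece $I_b$, we have $|v(t)-P_b(t)|\le\tau_a+\tau_b$. By (2) and (7), $\sigma(I_a)\lesssim\Lambda\sigma(I_b)$, so $\tau_a\lesssim\Lambda\tau_b$. Thus T2 holds for large $C_1$.

*Test T3.* Put

$$g=e\,(x'(t')-X_a(t'))=\ell_b\,|x'(t-1)-2x'(t)+x'(t+1)| .$$

By (3), the hats centered at $t$ and at $t'$ both have margin at most $g$. By (7), the span of a hat has at most eight times as many samples as the major piece at its center. Its value of $\sigma$ is therefore at least one eighth of that of the major piece. If $I_{a'}$ is major at $t'$, Lemma 2 gives

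$$g\ge\frac\delta8\max\{\sigma(I_a),\sigma(I_{a'})\}\ge9\kappa\max\{\tau_a,\tau_{a'}\}.$$

Since $t'\in G_a^*$, it follows that $e\,(v(t')-P_a(t'))\ge g-\tau_a-\tau_{a'}\ge7\kappa\tau_a$.

*Weight.* By Minkowski's inequality, (1), and (4), the $p$th root of the weight is at most

$$\|x'-y\|_p+(\kappa+1)\,\theta\Big(2\sum_n\omega(n)\Big)^{1/p}\le D(s)^{1/p}+O(c_0\varepsilon).$$

Since $D(s)\le1$, a small $c_0$ gives the claim. ∎

### E. The Trellis

*Proof of Theorem 1(a):* The *record* of a piece consists of its descriptor and one entry for each of its two ends. The entry is blank if the piece is major at that end. Otherwise it holds the neighboring descriptor and the sign of the node.

For $1\le n<N$, layer $n$ lists the possible records of the piece containing $[n,n+1]$. By T1 and (7), we need only records in which every descriptor has $n\in G^*$. By (6), there are $O(\varepsilon^{-6}\Lambda^{36})$ of these. Layers $0$ and $N$ are single vertices.

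Stage $n$ carries the weight of sample $n$. For $1<n<N$ it has two kinds of edges.

- An edge labeled $0$ joins identical records and continues a piece.
- An edge labeled $e=\pm1$ places a node at $n$. At this end, the major record must be blank, and the minor record must hold $e$ and the major descriptor. All tests located at $n$ must pass.

Stages $1$ and $N$ are unlabeled. They require a blank outer entry and check the tests located there.

Each test can be checked on a single edge. Tests T1 and T2 are conditions on one endpoint at a time. Test T3 is located at $t'$. There, $v(t')$ is determined by the adjacent records, while $P_a$, $\tau_a$, and $e$ are stored in the record of $I_b$. The position of $t$ is not needed.

Paths therefore correspond to certificates, with the same words and weights. Lemmas 3 and 4 show that this is an $\varepsilon$-trellis and give the recovery of $z$. All the lines $R_G$ take $O(N\Lambda)$ operations, and each pair of records is tested in $O(1)$ operations. ∎

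## IV. REGRESSION OF ORDER THREE AND HIGHER

### A. A Trellis of Polynomial Width

We use discrete B-splines and adapt de Boor's construction of dual functionals [14]. Extend all sequences by zero outside $[1,N]$. The *true knots* of $x$ are the $t\in[1,N-k]$ with $\Delta^kx(t)\ne0$. Its knot list also includes $1-k,\dots,0$ and $N-k+1,\dots,N$. A *window* consists of $k+1$ consecutive members of this list.

Let $\varphi_n(t)=\binom{n-t-1}{k-1}$ for $t<n$, and $\varphi_n(t)=0$ otherwise. For finitely supported $u$, the solution of $\Delta^kx=u$ that vanishes on the far left is

$$x(n)=\sum_tu(t)\varphi_n(t). \tag{8}$$

For an integer tuple $T=(t_0<\dots<t_k)$ in $[1-k,N]$, put $S=t_k-t_0$ and $B_T(n)=S\,[T]\varphi_n$. Here $[T]$ denotes the divided difference on $T$. Then $\Delta^kB_T$ is supported on $T$. Also, $B_T$ is supported on $[t_0+k,t_k]\subset[1,N]$, because $[T]$ annihilates polynomials of degree less than $k$.

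*Lemma 5:* We have $\|B_T\|_\infty\le1$. There are linear functionals $\lambda_T$, depending only on $T$, such that $|\lambda_T(x)|\lesssim\|x\|_\infty$ and $x=\sum_T\lambda_T(x)B_T$ for every $x\in\mathbb R^N$. The sum runs over the windows of $x$.

*Proof:* We have $B_T(n)=[t_1,\dots,t_k]\varphi_n-[t_0,\dots,t_{k-1}]\varphi_n$. A divided difference on integer nodes is a convex combination of those of the same order on consecutive integers, as one sees by inserting the missing nodes one at a time. Since $\Delta^{k-1}\varphi_n$ takes only the values $0$ and $(-1)^{k-1}$, the first claim follows.

Subtract multiples of the $B_T$ from $x$, canceling knots from left to right. The remainder has zero $k$th difference at every $t\le N-k$, so it vanishes. Thus the windows span $x$.

Choose a longest gap of $T$; its length is at least $S/k$. Let $\chi$ be a piecewise polynomial $C^k$ cutoff, equal to $1$ left of this gap and $0$ right of it, with $j$th derivative $O(S^{-j})$ for $j\le k$. Put

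$$g(t)=\chi(t)\prod_{i=1}^{k-1}(t-t_i),\qquad\lambda_T(x)=-\sum_tg(t)\,\Delta^kx(t).$$

Suppose $T$ is a window of a knot list. On the knots up to $t_{k-1}$, the function $g$ agrees with a polynomial of degree $k-1$. On the knots from $t_1$ onward, it vanishes. Hence $[T']g=0$ for every other window $T'$, while $[T]g=-1/S$. So $\lambda_T$ extracts the coefficient of $B_T$.

Finally, $g^{(k)}$ is $O(1/S)$ on the gap and zero elsewhere. Thus $\sum_t|\Delta^kg(t)|\lesssim1$, and summation by parts bounds $\lambda_T$. ∎

*Proof of the upper bound in Theorem 1(b):* Put $\eta=c_0\varepsilon/N^2$ and $h=\eta/(k+1)$. An *atom* is a pair $(T,\gamma)$ with $\gamma\in h\mathbb Z$ and $|\gamma-\lambda_T(y)|\le C$, for a large constant $C$. Its *range* is $[t_0,t_k]$.

Layer $n\ge1$ consists of the sets of at most $k+1$ atoms whose ranges contain $n$ and whose tuples are consecutive windows of one list. Such a set involves at most $2k+1$ positions. The width is therefore $O(N^{2k+1}h^{-k-1})$, as claimed.

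Join sets in layers $n-1$ and $n$ if they contain the same atoms among those whose ranges include both indices. Layer $0$ is one vertex, joined to all of layer $1$.

A path defines $z=\sum\gamma B_T$, summed over its distinct atoms. The set in layer $n$ determines $z(n)$ and $\Delta^kz(n)$. Give stage $n$ the weight $|z(n)-y(n)|^p$ and, for $n\le N-k$, the label $\operatorname{sign}\Delta^kz(n)$. Then $w\ge D$.

Conversely, let $x$ attain $D(s)\le1$. While adding $\gamma B_T$ for some window $T$ and some $|\gamma|\le\eta$ cancels a true knot, do so with the least such $|\gamma|$. This happens at most $N$ times and stays in $K_s$. The result $x'$ satisfies $\|x'-x\|_\infty\le N\eta$, and

$$\eta\,|\Delta^kB_T(t)|<|\Delta^kx'(t)|$$

for every window $T$ and true knot $t$.

Round the coefficients of $x'$ to $h\mathbb Z$. Each index lies in at most $k+1$ ranges, so the signs persist and each sample moves by at most $\eta$. Since $\|x'-y\|_\infty\le2$, Lemma 5 shows that the rounded terms are atoms. They form a path with $\|z-x\|_p\le N(N+1)\eta$. Its weight is at most $D(s)+\varepsilon$ for small $c_0$. ∎

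### B. Polynomial Width Is Necessary

From order three onward, the data can force arithmetic relations among the positions of nearby knots. We count the resulting configurations with Vinogradov's mean value theorem, proved by Bourgain, Demeter, and Guth [16], in the following form.

Fix $d\ge1$, $R=d(d+1)/2$, $q\ge R$, and $\xi>0$. The system $\sum_{i=1}^qa_i^j=\sum_{i=1}^qb_i^j$, $1\le j\le d$, has $O(\ell^{2q-R+\xi})$ integer solutions in $[1,\ell]^{2q}$, with a constant depending on $d,q,\xi$. The case $d=1$ is elementary.

*Proof of the lower bound in Theorem 1(b):* Put

$$d=\lfloor\sqrt{k+1}\rfloor-1,\quad m=k-d,\quad r=\lceil d/2\rceil,\quad \rho=\frac{d-r+1/p}{d+1/p},\quad \ell=\lfloor c_0N^\rho\rfloor .$$

Then $m\ge2R$. Shift the indices so that $0$ is the middle sample.

*The family.* Choose $m$ intervals, each containing $\gtrsim\ell$ integers, at mutual distances $\gtrsim\ell$. Place $R$ of them in $[-\ell,-1]$ and the rest in $[1,\ell]$. A *configuration* $t=(t_1,\dots,t_m)$ selects one integer from each. The *signature* of its left or right part is the vector of the first $d$ power sums of that part.

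By the mean value theorem and Cauchy–Schwarz, each side has $\gtrsim\ell^{R-\xi}$ distinct signatures. The sum of two signatures takes $O(\ell^R)$ values. Some sum is therefore attained by $\gtrsim\ell^{R-2\xi}$ pairs, all with different left signatures.

The last $d-r$ coordinates of a signature take $O(\ell^{R-r(r+1)/2})$ values. We can thus select a family $\mathcal F$ of

$$|\mathcal F|\gtrsim\ell^{\,r(r+1)/2-2\xi} \tag{9}$$

configurations with equal total power sums up to degree $d$, whose left signatures differ pairwise within the first $r$ coordinates.

*Members of the family fit well.* Let $u_t$ have value $1/\prod_{j\ne i}(t_i-t_j)$ at $t_i$ and zero elsewhere. Define $x_t$ from $u_t$ by (8). The classical formula for divided differences of powers is

$$\sum_nu_t(n)\,n^j=h_{j-m+1}(t), \tag{10}$$

where $h_i$ is the complete homogeneous symmetric polynomial and $h_i=0$ for $i<0$. By Newton's identities, the moments with $j\le k-1$ are the same throughout $\mathcal F$.

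Fix $t^\circ\in\mathcal F$ and put $y=x_{t^\circ}$. For $t\in\mathcal F$, (8) shows that $x_t-y$ vanishes outside $[-\ell,\ell]$. Inside this interval it is $O(\ell^{1-m}\ell^{k-1})=O(\ell^d)$. Hence

$$\|x_t-y\|_p\lesssim\ell^{d+1/p}. \tag{11}$$

*Mixed configurations fit badly.* Let $t$ combine the left part of one member of $\mathcal F$ with the right part of another. Its power sums first differ from those of $t^\circ$ at some degree $j\le r$. Consider the power series

$$\frac{\prod_i(1-t_i\zeta)}{\prod_i(1-t_i^\circ\zeta)} .$$

Its coefficients are integers, and taking logarithms shows that the coefficient of $\zeta^j$ is nonzero. By (10), this coefficient equals $\sum_nu_{t^\circ}(n)Q(n)$, where $Q(n)=n^{j-1}\prod_i(n-t_i)$.

Let $x$ be any sequence whose $k$th difference is supported on $t$. Since $Q$ vanishes on $t$,

$$\Big|\sum_nQ(n)\,\Delta^k(x-y)(n)\Big|\ge1 .$$

Multiply $Q$ by a smooth cutoff that equals $1$ on $[-N/8,N/8]$ and vanishes outside $[-N/4,N/4]$. This does not change the sum. The $k$th derivative of the product is $O(N^{m+j-1-k})=O(N^{r-d-1})$. Summation by parts and Hölder's inequality give

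$$\|x-y\|_p\gtrsim N^{d-r+1/p}. \tag{12}$$

*Conclusion.* For small $c_0$, (11) and (12) allow us to rescale $y$ so that the skeletons of the $x_t$, $t\in\mathcal F$, cost at most $1$, while every mixed word costs more than $2$. Lemma 1, with the cut at $0$, gives $W(N,\varepsilon)\ge|\mathcal F|$.

We have $\rho\ge1/(p+2)$. Also, $k\le d^2+4d+2\le\frac73d(d+2)$, so $r(r+1)/2\ge d(d+2)/8>k/19$. Taking $\xi$ small in (9) proves the bound for large $N$. ∎

## V. EXACT REGRESSION

Let $k\ge2$. Given a set of samples called *junctions*, consider the sequences that are polynomials of degree less than $k$ on each of the closed intervals into which the junctions divide $[1,N]$. Equivalently, $\Delta^kx(n)=0$ unless a junction lies in $[n+1,n+k-1]$. This linear space is a union of cones $K_s$.

Both constructions below can be padded to any larger length. To do so, make the last sample and all added samples junctions.

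### A. The Case $p>1$

*Proof of Theorem 1(c) for $p>1$:* For $\ell\ge k$ and $A\ge0$, let

$$\Psi_\ell(A)=\min\Big\{A|P(0)|^p+\sum_{n=0}^{\ell-1}|P(n)|^p:\ \deg P<k,\ P(\ell)=1\Big\}.$$

Every minimizer has $P(0)\ne0$. Otherwise write $P(n)=nQ(n)$ and subtract $\gamma(\ell-n)Q(n)$ for small $\gamma>0$. The terms at $0$ grow by $O(\gamma^p)=o(\gamma)$. Every nonzero term with $0<n<\ell$ decreases to first order, and the zero terms stay zero. A nonzero term exists because $Q$ has at most $k-2$ roots. This contradicts minimality.

Hence $\Psi_\ell$ is strictly increasing. Taking $P(n)=n/k$ shows that $\Psi_k\le k$. Equivalence of norms on polynomials gives $\Psi_\ell(0)\gtrsim\ell$ for large $\ell$. Fix $\ell$ with $\Psi_\ell(0)>k$. Then $\Psi_k\circ\Psi_\ell$ and $\Psi_\ell\circ\Psi_k$ are injective and have disjoint ranges.

Let $N=2m(k+\ell)+1$. Let $y$ equal $1$ at the middle sample $n_0$ and $0$ elsewhere. Divide $[1,n_0]$ into $m$ pairs of pieces, each pair having lengths $(k,\ell)$ or $(\ell,k)$.

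For such a choice $a$, let $A_a$ be the least value of $\sum_{n<n_0}|x(n)|^p$ subject to $x(n_0)=1$. It is the corresponding composition of the maps $\Psi$, evaluated at $0$. The $2^m$ numbers $A_a$ are therefore distinct.

Use $a$ on the left, a junction at $n_0$, and the mirror image of a choice $b$ on the right. The optimal cost is $f(A_a+A_b)$, where

$$f(A)=\min_v\big(|1-v|^p+A|v|^p\big)\le1 .$$

Since $f'(A)=(1+A^{1/(p-1)})^{-p}$, the function $f$ is strictly concave.

Take the skeleton of a minimizer for each pair $(a,a)$, and cut just before index $n_0$. For $a\ne b$, the two exchanged words cost in total at least

$$2f(A_a+A_b)>f(2A_a)+f(2A_b).$$

Lemma 1 gives width at least $2^m$. ∎

### B. The LAE Case

*Proposition 1:* For each $k\ge2$ there is a fixed finite automaton, without penalties, for which exact LAE regression of order $k$ on rational data is NP-hard. Moreover, Theorem 1(c) holds for $p=1$.

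*Proof:* Take an instance of the NP-complete Subset Sum problem [17], with positive integers $a_1,\dots,a_m$ and target $Z$. Arrange the samples as one initial sample, then the groups

$$\Pi_0,\ O_1,\ \Pi_1,\ \dots,\ O_{2m},\ \Pi_{2m},$$

and then one final sample. The initial sample has value $0$. The final value is specified below.

Each $\Pi_j$ has $k-1$ samples with common value $Y_j$, where

$$Y_0=0,\qquad Y_{2i-1}=Y_{2i-2},\qquad Y_{2i}=Y_{2i-1}-a_i .$$

Each $O_j$ has $2^k$ samples with values $\pm M$. Their signs are Prouhet's classical pattern, the coefficients of $\prod_{i=0}^{k-1}(1-\zeta^{2^i})$. This product has a $k$-fold zero at $1$, so the pattern is orthogonal to all polynomials of degree less than $k$.

Allow one junction in each $O_j$, at its first or last sample. Require opposite choices in $O_{2i-1}$ and $O_{2i}$. This rule is periodic and needs bounded memory, so an automaton depending only on $k$ describes it.

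Every feasible $x$ is a single polynomial on each $O_j$. For $e=\pm1$, we have $|x(n)-eM|\ge M-ex(n)$, with equality if $|x(n)|\le M$. By orthogonality, the total cost is at least $E_0=m2^{k+1}M$. Equality requires $x=y$ outside the groups $O_j$. It holds if, in addition, $|x|\le M$ on those groups.

If $x=y$ on $\Pi_j$, then on the piece containing $\Pi_j$,

$$x(n)=Y_j+\gamma_j\prod_{i\in\Pi_j}(n-i)$$

for some $\gamma_j$. Matching the initial sample forces $\gamma_0=0$. Put

$$\alpha=(k-1)!,\qquad\beta=\prod_{i=0}^{k-2}(2^k+i)>\alpha,\qquad e_0=(-1)^{k-1}.$$

If pair $i$ uses the choices (first, last), continuity at its two junctions reads

$$\alpha\gamma_{2i-2}=e_0\beta\gamma_{2i-1},\qquad\beta\gamma_{2i-1}+a_i=e_0\alpha\gamma_{2i}.$$

Hence $\gamma_{2i}=\gamma_{2i-2}+e_0a_i/\alpha$. The opposite choice exchanges $\alpha$ and $\beta$. All these interpolants are $O(\sum_ia_i)$ in absolute value, so $M=C\sum_ia_i$ bounds them for a suitable integer $C$.

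Give the final sample the value

$$Y_{2m}+e_0\alpha\Big(\frac Z\alpha+\frac{\sum_ia_i-Z}\beta\Big).$$

The interpolant takes the value $Y_{2m}+\alpha\gamma_{2m}$ there. The two agree exactly when the $a_i$ of the pairs using (first, last) sum to $Z$. A choice of junctions therefore has optimal cost $E_0$ if and only if it solves the instance. This proves NP-hardness.

For the width bound, let $m=2j$, list the numbers $1,2,4,\dots,2^{j-1}$ twice, and put $Z=2^j-1$. There are $2^j$ solutions, and either half of a solution determines the other. Take the skeletons of their interpolants, and cut just before $\Pi_m$. Exchanging tails gives words belonging to junction choices that are not solutions, so their costs exceed $E_0$. Rescale so that $E_0=1$ and apply Lemma 1. Since $N=O(j)$, the width is exponential in $N$. ∎

## VI. CONCLUSION

The finite reduction of [1] extends to closed sign constraints of every fixed order, under every $\ell_p$ criterion with $1\le p<\infty$, once an arbitrarily small error is allowed. Beyond order one, no trellis of polynomial width can avoid that error. Order two is the highest order at which polylogarithmic width suffices, and there the reduction gives near-linear approximation schemes for all finite-state constraints.

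The bounds are asymptotic. The logarithmic exponents in Section III have not been optimized and are too large for direct implementation. We have not treated constraints that combine the signs of several orders, and NP-hardness has been proved only for LAE.
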